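# An Exact Mistake Frontier for Heavy-Tailed Leaders with Unknown Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret frontier for heavy-tailed bandits with unknown moments is attained by a median-of-means leader whose block count diverges. More blocks make mistakes rarer on a fixed instance, but they weaken the worst-case bound. We show that this conflict belongs to the problem, and we determine it exactly.

Consider rules that take $n$ adaptive samples and name an arm with expected gap at most $(1+o(1))U^{1/p}\beta^{(p-1)/p}$. Here $U$ is the unknown sum of the arms' $p$th absolute moments and $1/n\ll\beta\ll1$. We find the smallest possible mistake probability, with the exact leading constant in its exponent, on every instance that has a Weibull or heavier tail in a misleading direction. One rule attains it on all these instances at once. For power laws the exponent depends on two tail indices, and not on the gaps, the number of arms, or $p$. As a consequence, no policy that learns only from a dedicated exploration stream can remove the slowly varying factor from the regret frontier.

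## 1 Introduction

In a heavy-tailed bandit, rewards satisfy only $\mathbb E|X|^p\le u$ for some $p\in(1,2]$ (Bubeck et al., 2013). When $p$ and $u$ are unknown, worst-case and fixed-instance regret trade off along a frontier (Dewasurendra, 2026; Genalti and Metelli, 2026). Dewasurendra's ForceMoM attains it up to an arbitrarily slow factor. It collects a cyclic stream of exploration samples and otherwise plays their median-of-means leader.

This leader has two jobs. Its expected gap must be small uniformly over the unknown scale, and it must rarely be wrong on a fixed instance. The block count helps the second job and hurts the first, and its divergence is the source of the slow factor. This suggests a question about the leader itself. **Given a worst-case guarantee, how rarely can a leader be wrong?**

Existing identification results do not answer it. If only consistency is required, exponential decay is impossible on power-law instances, while $\exp(-cn^{1-q})$ is attainable for every $q\in(0,1)$ (Kagrecha et al., 2022). These bounds do not single out an optimal rate.

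Fixing the worst-case guarantee produces one. For power laws it is explicit. Suppose the heaviest upper tail of a suboptimal arm decays like $x^{-1-a}$, and the lower tail of the best arm like $x^{-1-b}$. Up to factors $1+o(1)$, the frontier is

$$\boxed{\begin{array}{c}\text{worst-case gap: } U^{1/p}\beta^{(p-1)/p},\\[4pt] \text{fixed instance: } \log\dfrac1{\Pr\{\text{mistake}\}}=\dfrac{n\beta\log(1/\beta)}{1/a+1/b}\end{array}}\tag{1}$$

The general result needs no regularity of the tails.

**Algorithmic idea.** The leader by clipped means is almost never wrong on a fixed instance, but it has no guarantee uniform in the scale. The leader by sample means has the minimax guarantee, but it can err with polynomial probability. Our rule, TailDuel, computes both on a vanishing fraction of the budget. If they disagree, large observations from these two arms are responsible. The remaining budget tests whether those observations recur. It is divided in proportion to each arm's share of the disagreement. A Cauchy–Schwarz argument shows that this division is optimal whatever the true tails are.

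Table 1: Selection rules with unknown moments. Here $\gamma=(p-1)/p$ and $L=\log(1/\beta)$. The last column is for $K$ Pareto arms with tails of order $x^{-1-a}$, $a\le1$.

| Rule | Worst-case gap $/\,U^{1/p}$ | $\log(1/\Pr\{\text{mistake}\})$ |
|---|---|---|
| Sample means | $O(n^{-\gamma})$ | $\Theta(\log n)$ |
| Kagrecha et al. | not studied | $\Omega(n^{1-q})$ |
| Cyclic median-of-means, $n\beta/K$ blocks | $O(\beta^\gamma)$ | at least $(a/(2K)-o(1))\,n\beta L$ |
| TailDuel | $(1+o(1))\beta^\gamma$ | $(a+o(1))\,n\beta L$, optimal |

**Contributions.**

- We determine the optimal mistake exponent, including its constant, under every worst-case guarantee strictly between the minimax rate and the trivial one. A single rule attains it on all heavy instances.
- On power laws, one implementation is optimal for every $p\in(1,2]$ simultaneously. Cyclic sampling can lose a factor $K$ in the exponent, whatever estimator is used.
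- The slow factor in ForceMoM is necessary for its architecture. Removing it forces nearly linear regret on some fixed instances.

## 2 Setting and Selection Criteria

The number $K\ge2$ of arms is fixed. An instance $Q=(Q_1,\dots,Q_K)$ consists of laws with finite means $\mu(Q_i)$ and gaps $\Delta_i(Q)=\max_k\mu(Q_k)-\mu(Q_i)$. A selection rule makes $n$ adaptive, possibly randomized, pulls and returns an arm $J$. Its simple regret and mistake probability are

$$r_n(Q)=\mathbb E_Q\Delta_J(Q),\qquad e_n(Q)=\Pr\nolimits_Q\{\Delta_J(Q)>0\}.$$

For $p\in(1,2]$ write

$$\gamma=\gamma_p=\frac{p-1}{p},\qquad \|Q\|_p=\Big(\sum_i\mathbb E_{Q_i}|X|^p\Big)^{1/p}.$$

We write $Pg$ for $\int g\,dP$. Unless stated otherwise, $\beta=\beta_n$ satisfies $\beta\to0$ and $n\beta\to\infty$. Put $L=\log(1/\beta)$. A sequence of rules is **safe at order $p$** if

$$r_n(Q)\le(1+o(1))\,\beta^\gamma\|Q\|_p\quad\text{uniformly over all }Q.\tag{2}$$

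In particular, a rule is safe if $r_n\le u^{1/p}\beta^\gamma$ whenever every arm has $\mathbb E|X|^p\le u$, for every $u$.

A **fixed instance** $\nu$ does not depend on $n$. It has finite means $\mu_i$, gaps $\Delta_i$, and a unique best arm, which we label 1. It need not have a $p$th moment. Its *misleading tails* are $\nu_j(X>x)$ for $j\ne1$ and $\nu_1(X<-x)$.

- The instance is **heavy** if some misleading tail is at least $\exp(-x^\theta)$ for some $\theta\in(0,1)$ and all large $x$. This includes Pareto, Student, lognormal, and heavy-tailed Weibull arms.
- A tail has index $a\in(0,\infty)$ if it is regularly varying with exponent $-1-a$. It has index $\infty$ if it decays faster than every power. In a **power-law instance**, all misleading tails have an index and at least one index is finite. We then let $a$ be the smallest index among suboptimal arms, $b$ the index for arm 1, and $M=(1/a+1/b)^{-1}$.

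Call $Q$ a *$\beta$-alternative* if $\Delta_1(Q)>\beta^\gamma\|Q\|_p$. These are the instances on which always returning arm 1 would exceed the worst-case allowance. Define

$$\Gamma_p(\beta)=\inf\Big\{\max_i\mathrm{KL}(Q_i,\nu_i):Q\text{ is a }\beta\text{-alternative}\Big\}.\tag{3}$$

This is nondecreasing in $\beta$. The optimal exponent will be $n\Gamma_p(\beta)$. Appendix A proves the following estimates.

**Lemma 1 (Size of $\Gamma_p$).** *Fix $p\in(1,2]$ and let $\beta\downarrow0$.*

*(a) On a heavy instance, $\Gamma_p(\beta)=O(\beta^c)$ for some $c>0$.*

*(b) On a power-law instance, both $\Gamma_p(\beta)$ and $\inf_{q\in(1,2]}\Gamma_q(\beta)$ equal $(M+o(1))\beta L$.*

## 3 A Parameter-Free Duel Between Two Leaders

Set

$$\omega=\log\min\{n\beta,1/\beta\},\quad m=\lceil n/\omega\rceil,\quad n'=n-(K+2)m,\quad p_n=1+(\log\omega)^{-1/2}.$$

Then $\omega\to\infty$ and $n'=(1-o(1))n$. We take $n$ large enough that $\omega\ge e$ and $n'>0$. The rule protects a set $\mathcal P\subseteq[p_n,2]$ of orders. The *order-$p$ version* has $\mathcal P=\{p\}$. The *parameter-free version* has $\mathcal P=[p_n,2]$.

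Let $[x]$ denote $x$ clipped to $[-\omega,\omega]$. Given an order $p$ and a number $G>0$, define the score

$$f(x)=(x-\omega-\kappa|x|^p)_+,\qquad \kappa=\frac1p\Big(\frac\beta G\Big)^{p-1}.\tag{4}$$

TailDuel has three steps.

1. **Nominate.** Pull each arm $m$ times. Let $\bar X_i$ be its sample mean and $c_i$ the mean of its clipped rewards. The incumbent $I$ maximizes $c_i$ and the challenger $H$ maximizes $\bar X_i$. Put $G=\bar X_H-\bar X_I$. If $G=0$, return $I$.

2. **Split.** For each $p\in\mathcal P$, score a reward $x$ of $H$ by $f(x)$ and a reward $x$ of $I$ by $f(-x)$. Let $F_H,F_I$ be the mean scores of the samples from Step 1, and put $\hat\tau=c_I-c_H+\gamma_pG$. If no order satisfies $F_H+F_I\ge\hat\tau$, return $I$. Otherwise fix the largest order that does, and put $w_i=F_i/(F_H+F_I)$ for $i\in\{H,I\}$.

3. **Confirm.** Pull each $i\in\{H,I\}$ another $m+\lfloor w_in'\rfloor$ times. Return $H$ if, for both arms, the mean score of the new samples is at least $(w_i-1/\omega)\hat\tau$. Otherwise return $I$.

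The score has three useful properties. First, with $R=\kappa^{-1/(p-1)}$,

$$\{f>0\}\subseteq(\omega,R),\qquad f\le R,\qquad R=p^{1/(p-1)}G/\beta\le eG/\beta.\tag{5}$$

Second, $[x]+f(x)\ge x-\kappa x_+^p$ for every $x$. Apply this to $X\sim P$ and to $-X$ with $X\sim P'$. Adding gives

$$\begin{aligned}\mathbb E_Pf(X)+\mathbb E_{P'}f(-X)\ge{}&\mu(P)-\mu(P')+\mathbb E_{P'}[X]-\mathbb E_P[X]\\&-\kappa\,(\mathbb E_PX_+^p+\mathbb E_{P'}X_-^p),\end{aligned}\tag{6}$$

where the square brackets denote clipping. Third, the weighted arithmetic–geometric mean inequality gives, for $U,t\ge0$,

$$\kappa U+\gamma tG\ge(p\kappa U)^{1/p}(tG)^\gamma=(t\beta)^\gamma U^{1/p}.\tag{7}$$

### 3.1 A uniform deviation bound

The score is chosen from the data, so we need a bound over a class of functions. Let $\mathcal F$ consist of the functions $\pm x\phi(x)$, where $\phi:\mathbb R\to[0,1]$ and every set $\{\phi>t\}$ is an interval. It contains $x$ and $[x]$. It also contains every $f(x)$ and $f(-x)$, because $(1-t)x-\omega-\kappa x^p$ is concave on $(0,\infty)$.

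**Lemma 2 (Deviation envelope).** *Let $\hat P$ be the empirical law of $N$ independent draws from $P$, where $\mathbb E_P|X|^p\le s^p$. Then*

$$\mathbb E\sup_{g\in\mathcal F}|\hat Pg-Pg|\le8sN^{-\gamma}.$$

*Proof.* Since $\phi=\int_0^1\mathbf 1\{\phi>t\}\,dt$, it suffices to consider $g=x\mathbf 1_W$ with $W$ an interval. Symmetrization bounds the expectation by

$$\frac2N\,\mathbb E\sup_W\Big|\sum_k\varepsilon_kX_k\mathbf 1_W(X_k)\Big|$$

with independent uniform signs $\varepsilon_k$. Condition on the sample and sort it. Each sum is then a difference of two partial sums of one martingale. Doob's inequality bounds the conditional expected supremum by $4(\sum_kX_k^2)^{1/2}\le4(\sum_k|X_k|^p)^{1/p}$. By Jensen's inequality, this has expectation at most $4sN^{1/p}$. □

## 4 Worst-Case Simple Regret

Define

$$V_p(Q)=\max_i\mathbb E_{Q_i}X_+^p+\max_i\mathbb E_{Q_i}X_-^p.$$

It satisfies $\max_i\mathbb E_{Q_i}|X|^p\le V_p(Q)\le\|Q\|_p^p$.

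**Theorem 3 (Finite-budget simple regret).** *For every $p\in\mathcal P$ and every instance $Q$,* TailDuel *satisfies*

$$r_n(Q)\le V_p(Q)^{1/p}\beta^\gamma\big\{1+64K\omega^3(n\beta)^{-\gamma}\big\}.\tag{8}$$

*Hence the order-$p$ version is safe at order $p$, and the parameter-free version is safe at every order in $(1,2]$.*

*Proof.* Put $s=V_p(Q)^{1/p}$. There are $K$ samples in Step 1 and at most two in Step 3. Let $Z$ be the largest of their deviations over $\mathcal F$. Each sample has size at least $m$. Lemma 2, applied conditionally for Step 3, gives

$$\mathbb EZ\le8(K+2)sm^{-\gamma}\le16Ks\,\omega n^{-\gamma}.$$

Since $H$ has the largest sample mean, $\Delta_H(Q)\le2Z$ and $\Delta_I(Q)\le G+2Z$. It remains to bound $G$ when $G>0$ and the rule returns $I$.

Suppose it does so in Step 2. Then $F_H+F_I<\hat\tau$ at order $p$. Apply (6) to $Q_H,Q_I$, and replace the two scores, two means, and two clipped means by their empirical values. This gives

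$$F_H+F_I\ge G+c_I-c_H-\kappa s^p-6Z.$$

Therefore $G/p<\kappa s^p+6Z$, and so $G<(\beta/G)^{p-1}s^p+12Z$. If $G\ge\beta^\gamma s$, the first term on the right is at most $\beta^\gamma s$. In either case $G\le\beta^\gamma s+12Z$.

Suppose instead that it returns $I$ in Step 3, using order $q$. Both arms had $F_i\ge w_i\hat\tau$, and one of the new mean scores is smaller by more than $\hat\tau/\omega$. Thus $2Z>\hat\tau/\omega\ge\gamma_qG/\omega$. Since $1/\gamma_q\le1+\sqrt{\log\omega}\le\omega$, we get $G\le2\omega^2Z$.

In all cases $\Delta_J(Q)\le\beta^\gamma s+4\omega^2Z$. Taking expectations proves (8). The braces tend to one because $n\beta\ge e^\omega$. □

## 5 Fixed Instances and the Exact Frontier

Fooling Step 3 costs a weighted *average* of two divergences, whereas (3) involves their *maximum*. The next lemma closes this gap. Scaling the mass of a rare tail scales its score linearly and its divergence almost linearly. We can therefore equalize the two divergences, and the proportional split ensures that no score is lost.

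We use one elementary fact about relative entropy. If $\lambda=\log(dP/d\nu_i)$ and $\psi(t)=t-1+e^{-t}$, then $Pe^{-\lambda}\le1$, so

$$\psi(t)\ge(t-1)_+,\qquad P\psi(\lambda)\le\mathrm{KL}(P,\nu_i).\tag{9}$$

**Lemma 4 (Rebalancing).** *Fix $\nu$, $\eta\in(0,1/2)$, and a sequence $\delta_n\to0$. Put $\sigma=(1+2\eta)/(1-\eta)^2$. The following holds for all large $n$.*

*Take any $j\ne1$, $p\in[p_n,2]$, $G>0$, and weights $w_1,w_j\ge0$ with sum one. Put $\tau=\Delta_j+\gamma G$, $f_j(x)=f(x)$, and $f_1(x)=f(-x)$. Suppose laws $P_1,P_j$ with finite divergences $d_i=\mathrm{KL}(P_i,\nu_i)$ satisfy*

$$P_if_i\ge(w_i-\delta_n)\tau\quad(i=1,j),\qquad \bar d:=w_1d_1+w_jd_j\le1.\tag{10}$$

*Then $\bar d\ge\gamma\beta$ and $\Gamma_p((1+\eta)\beta)\le(\sigma+\eta)\bar d$.*

*Proof.* All estimates below are uniform in $j,p,G$, the weights, and the laws $P_i$. Call $i\in\{1,j\}$ *active* if $w_i\ge\eta$. At least one arm is active. Its mean score is positive, so $R>\omega$ by (5).

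*Isolating the tails.* Choose $A=A_n\to\infty$ so slowly that $A\max_i\mathbb E_{\nu_i}(|X|-\omega)_+\to0$. For active $i$, put

$$\lambda_i=\log\frac{dP_i}{d\nu_i},\qquad S_i=\{f_i>0,\ \lambda_i>\log A\},\qquad\pi_i=P_i(S_i).$$

Since $f_i\le(|x|-\omega)_+$, the complement of $S_i$ contributes $o(1)$ to $P_if_i$. Since $\tau\ge\Delta_j$,

$$\int_{S_i}f_i\,dP_i\ge(1-o(1))\,w_i\tau.\tag{11}$$

By (9), $\int_{S_i}(\lambda_i-1)\,dP_i\le d_i\le\bar d/\eta$. Hence $\pi_i\le d_i/(\log A-1)=o(\bar d)$.

On the other hand, (11) and $f_i\le R$ give $\pi_i\ge\eta\tau/(2R)$. Thus $d_i>0$ and $\tau/R=o(\bar d)$. Using $\tau\ge\Delta_j$ gives $1/R=o(\bar d)$. Using $\tau/R\ge\gamma\beta/e$, which follows from (5), gives $\bar d\ge\gamma\beta$ for large $n$.

*Equalizing the divergences.* For active $i$, set

$$t_i=\sigma\min\{\bar d/d_i,\ 1/w_i\}\le\sigma/\eta.$$

For every other arm, set $S_i=\emptyset$ and $t_i=\pi_i=0$. With $E_i=[-R,R]\setminus S_i$, define

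$$Q_i=(1-t_i\pi_i)\,\nu_i(\cdot\mid E_i)+t_iP_i(\cdot\cap S_i).$$

This is a probability law because $t_i\pi_i=o(1)$. Markov's inequality gives $1-\nu_i(E_i)\le\pi_i+O(1/R)=o(\bar d)$. The two components have disjoint supports, so for active $i$,

$$\mathrm{KL}(Q_i,\nu_i)\le\log\frac1{\nu_i(E_i)}+t_i(d_i+\pi_i)+t_i\pi_i\log t_i\le(\sigma+o(1))\bar d.\tag{12}$$

For the other arms only the first term is present.

*Checking the alternative.* We claim that

$$\sum_{i\text{ active}}t_iw_i\ge\sigma(1-\eta)^2=1+2\eta.\tag{13}$$

This is immediate if some $t_i=\sigma/w_i$. Otherwise, with sums over active arms, Cauchy–Schwarz gives

$$\bar d\sum\frac{w_i}{d_i}\ge\Big(\sum w_id_i\Big)\Big(\sum\frac{w_i}{d_i}\Big)\ge\Big(\sum w_i\Big)^2\ge(1-\eta)^2,$$

which proves (13).

Each $E_i$ contains $[-\omega,\omega]$. The first component of $Q_i$ therefore contributes $\mu_i+o(1)$ to its mean. Its contribution to $\kappa\|Q\|_p^p$ is $o(1)$. Indeed, $\kappa=R^{1-p}$ and $R>\omega$ give

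$$\kappa\int_{[-R,R]}|x|^p\,d\nu_i\le\int|x|\min\{1,|x|/\omega\}^{p_n-1}\,d\nu_i.$$

The right side tends to zero by dominated convergence, since $(p_n-1)\log\omega\to\infty$.

On $S_j$ we have $x-\kappa|x|^p\ge f_j$, and on $S_1$ we have $-x-\kappa|x|^p\ge f_1$. Equations (11) and (13) now yield

$$\mu(Q_j)-\mu(Q_1)-\kappa\|Q\|_p^p\ge-\Delta_j-o(1)+(1+2\eta-o(1))\tau>(1+\eta)\gamma G.$$

By (7), $Q$ is a $(1+\eta)\beta$-alternative. Equation (12) completes the proof. □

**Theorem 5 (Fixed-instance mistakes).** *On every fixed instance,* TailDuel *satisfies*

$$e_n(\nu)\le2Ke^{-n/(2\omega^5)}+\exp\Big(-(1-o(1))\,n\min\Big\{1,\inf_{p\in\mathcal P}\Gamma_p(\beta)\Big\}\Big).\tag{14}$$

*Proof.* By Hoeffding's inequality, all $c_i$ are within $1/\omega$ of their expectations, except with probability at most $2K\exp(-m/(2\omega^4))$. Condition on an outcome of Step 1 in this event. Then $c_i=\mu_i+o(1)$, so $I=1$ for large $n$.

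A mistake now requires Step 3 to confirm a challenger $j\ne1$. The quantities $j,G,w_1,w_j$ and the chosen order $p$ are fixed by the conditioning. Moreover, $\hat\tau=(1+o(1))\tau$ uniformly, with $\tau$ as in Lemma 4. Confirmation therefore requires mean scores of at least $(w_i-\delta_n)\tau$, for a deterministic sequence $\delta_n\to0$.

For bounded $g$, the empirical law $\hat P$ of $N$ independent draws from $\nu_i$ satisfies the Chernoff bound (Csiszár, 1984)

$$\Pr\{\hat Pg\ge z\}\le\exp\big(-N\inf\{\mathrm{KL}(P,\nu_i):Pg\ge z\}\big).$$

The two new samples are independent and have sizes at least $w_in'$. Confirmation thus has conditional probability at most $\exp(-n'\inf\bar d)$, where the infimum is over laws satisfying the score constraints in (10). Lemma 4 and monotonicity of $\Gamma_p$ give

$$\inf\bar d\ge\min\{1,\Gamma_p(\beta)\}/(\sigma+\eta).$$

Finally, $n'/n\to1$, and $\sigma+\eta\to1$ as $\eta\downarrow0$. □

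We next show that no safe rule does better.

**Theorem 6 (Lower tradeoff).** *Fix $p\in(1,2]$ and an instance $\nu$.*

*(a) For any $n$ and any $\beta>0$, a rule with $r_n(Q)\le\beta^\gamma\|Q\|_p$ for all $Q$ satisfies*

$$e_n(\nu)\ge\tfrac14\exp\{-2n\Gamma_p(2^{1/\gamma}\beta)\}.$$

*(b) If $\nu$ is heavy, every sequence of rules that is safe at order $p$ satisfies*

$$\log(1/e_n(\nu))\le(1+o(1))\,n\Gamma_p(\beta).$$

*Proof.* (a) On a $2^{1/\gamma}\beta$-alternative $Q$, the guarantee forces $\Pr_Q\{J\ne1\}\ge1/2$. The chain rule, data processing, and the binary entropy bound $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$ give

$$n\max_i\mathrm{KL}(Q_i,\nu_i)\ge\tfrac12\log(1/e_n(\nu))-\log2.$$

Take the infimum over $Q$.

(b) Fix $\eta\in(0,1/2)$. We first show that, for large $n$,

$$\gamma\beta\le\Gamma_p(\beta)\le\Gamma_p((1+\eta)\beta)\le(\sigma+\eta)\Gamma_p(\beta).\tag{15}$$

By Lemma 1(a) and $\omega\le L$, the infimum in (3) may be restricted to alternatives $Q$ with $d=\max_i\mathrm{KL}(Q_i,\nu_i)\le\omega^{-4}$. Let $j$ be a best arm of such a $Q$. Take $G=\beta^\gamma\|Q\|_p$, so that $\kappa\|Q\|_p^p=G/p$. By Pinsker's inequality, the clipped means under $Q_i$ and $\nu_i$ differ by at most $2/\omega$. Hence (6) gives

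$$Q_jf_j+Q_1f_1\ge G+\Delta_j-G/p-o(1)=\tau-o(1).$$

Lemma 4 applies with $P_i=Q_i$ and $w_i$ proportional to $Q_if_i$. Since $\bar d\le d$, taking the infimum over $Q$ proves (15).

Now let $Q$ be any $(1+\eta)\beta$-alternative with finite divergences $d_i=\mathrm{KL}(Q_i,\nu_i)$. Put

$$d=\max_id_i\ge\gamma\beta,\qquad s=\|Q\|_p,\qquad\zeta=\sqrt{\beta/n},\qquad h=1+d/\zeta.$$

Then $\zeta=o(\beta)$ and $n\zeta\to\infty$.

Let $\lambda_i=\log(dQ_i/d\nu_i)$ and $z_i=Q_i\{\lambda_i>h\}$. By (9), $z_i\le\zeta$. Let $Q_i'$ be $Q_i$ conditioned on $\{\lambda_i\le h\}$. Its log density $\lambda_i'$ with respect to $\nu_i$ is at most $h+1$. Since $h-1\ge d_i$,

$$\mathrm{KL}(Q_i',\nu_i)\le\frac{d_i-hz_i}{1-z_i}+\frac{z_i}{1-z_i}\le d_i.$$

Also $\|Q'\|_p\le(1+o(1))s$. By Hölder's inequality, conditioning moves each mean by at most $4s\zeta^\gamma=o(s\beta^\gamma)$. Thus $\Delta_1(Q')\ge((1+\eta)^\gamma-o(1))\beta^\gamma s$. For large $n$, safety forces

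$$\Pr\nolimits_{Q'}\{J\ne1\}\ge\alpha:=\tfrac12\{1-(1+\eta)^{-\gamma}\}.$$

We next use $t^2\le(2+t_+)\psi(t)$. For $t\le0$ this follows from Taylor's formula. For $t>0$ it is equivalent to $\tanh(t/2)\le t/2$. Together with (9), it gives $\mathbb E_{Q_i'}(\lambda_i')^2\le(h+3)d$.

Let $A_1,\dots,A_n$ be the pulled arms, and let $D$ be any deterministic upper bound on $\sum_td_{A_t}$. Let $\Lambda$ be the log likelihood ratio of the history under $Q'$ against $\nu$. Under $Q'$, it is at most $D$ plus a centered martingale with variance at most $n(h+3)d$. By Chebyshev's inequality,

$$\Lambda\le D+\sqrt{2n(h+3)d/\alpha}$$

with probability at least $1-\alpha/2$. Since $e_n(\nu)\ge\mathbb E_{Q'}\big(e^{-\Lambda}\mathbf 1\{J\ne1\}\big)$,

$$\log\frac1{e_n(\nu)}\le D+\log\frac2\alpha+\sqrt{\frac2\alpha\Big(4nd+\frac{(nd)^2}{n\zeta}\Big)}=D+o(nd).\tag{16}$$

The last estimate is uniform in $Q$, because $nd\ge\gamma n\beta\to\infty$. Take $D=nd$, take the infimum over $Q$, apply (15), and let $\eta\downarrow0$. □

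On a heavy instance, $\Gamma_p(\beta)=o(\omega^{-5})$ by Lemma 1(a), and $n\Gamma_p(\beta)\to\infty$ by (15). The first term of (14) is then negligible. Theorems 3, 5, and 6 give the main result.

**Corollary 7 (Exact frontier).** *Fix $p\in(1,2]$. The order-$p$ version of* TailDuel *is safe, and on every heavy instance*

$$\log(1/e_n(\nu))=(1+o(1))\,n\Gamma_p(\beta).$$

*No rule that is safe at order $p$ improves this leading term on any heavy instance, even if it is designed for that instance.*

For power laws, the order need not be chosen.

**Corollary 8 (Simultaneous frontier for power laws).** *The parameter-free version of* TailDuel *is safe at every order, and on every power-law instance*

$$\lim_{n\to\infty}\frac{\log(1/e_n(\nu))}{n\beta\log(1/\beta)}=\frac1{1/a+1/b}.\tag{17}$$

*For any rule that is safe at even one order, the upper limit of this ratio is at most the right side.*

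*Suppose also that all suboptimal arms have index $a$ and that $b=\infty$, as for Pareto arms of a common shape. Then the right side is $a$. A safe rule with deterministic sample sizes has upper limit at most $a/(K-1)$, and at most $a/K$ if it samples cyclically.*

*Proof.* The first two claims follow from Lemma 1(b) and Theorems 3, 5, and 6. For the last, let $n_i$ be the sample sizes and let $j$ be the least sampled suboptimal arm. Appendix A constructs a $(1+\eta)\beta$-alternative with $d_j\le(a+O(\eta)+o(1))\beta L$ and $d_i=O(\beta)$ for $i\ne j$. Apply (16) with $D=\sum_in_id_i$ and let $\eta\downarrow0$. We have $n_j\le n/(K-1)$ in general, and $n_j\le\lceil n/K\rceil$ under cyclic sampling. □

We finally return to cumulative regret $R_T$. Say that a policy *learns from a stream of size $n$* if it decides before each pull whether to record the reward, records at most $n$ rewards, and never uses the others. By round $T$, ForceMoM learns from a stream of size $O(T^\rho)$. For $\rho\le2/3$, its worst-case regret is $u^{1/p}T^{1-\rho\gamma}$ times an arbitrarily slowly diverging factor. Its regret is $O(T^\rho)$ on every fixed instance with a moment of some order above one. Dewasurendra (2026) leaves open whether the slow factor can be removed. Within this architecture it cannot.

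**Corollary 9 (The slow factor is necessary).** *Fix $\rho\in(0,1)$, $C\ge1$, and one order $p\in(1,2]$. Suppose that, for every $T$, a policy learns from a stream of size at most $CT^\rho$ and satisfies*

$$R_T\le Cu^{1/p}T^{1-\rho\gamma}$$

*whenever all arms have $\mathbb E|X|^p\le u$, for every $u$. Then for every $\delta>0$ there is a fixed instance, with a finite moment of some order above one, on which $R_T\ge T^{1-\delta}$ for all large $T$.*

*Proof.* Simulate the policy, making only the recorded pulls, and return its action in a uniformly random round. This is a selection rule with budget $n\le CT^\rho$ and simple regret $R_T/T$. It satisfies the hypothesis of Theorem 6(a) with $\beta=C^{1/\gamma}T^{-\rho}$.

Take Pareto arms with common index $a$ and distinct scales, and put $\beta'=2^{1/\gamma}\beta$. Lemma 1(b) gives $\Gamma_p(\beta')\le2a\beta'\log T$ for large $T$. Hence

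$$R_T\ge T\,e_n(\nu)\min_{j\ne1}\Delta_j\ge\tfrac14T^{1-C'a}\min_{j\ne1}\Delta_j,\qquad C'=4C(2C)^{1/\gamma}.$$

Choose $a<\delta/C'$. All moments of order below $1+a$ are finite. □

The same argument applies to selection rules directly. No rule with the minimax rate $O(u^{1/p}n^{-\gamma})$ at all scales has summable mistake probabilities on all Pareto instances with finite means.

## 6 Related Work and Discussion

**Regret with unknown scale.** Hadiji and Stoltz (2023) found the tradeoff between worst-case and fixed-instance cumulative regret for an unknown range. Genalti and Metelli (2026) and Dewasurendra (2026) give its heavy-tailed form, up to logarithmic and arbitrarily slow factors respectively. That tradeoff concerns how much to explore, and it appears even on deterministic instances. Ours holds at a fixed exploration budget and is driven by the tails of the fixed instance.

**Identification without tail information.** The closest work is Kagrecha et al. (2022). They prove that the exponent is $o(n)$ on two-armed regularly varying instances, and they attain $n^{1-q}$ with robust estimators. They impose no worst-case constraint. In mean estimation, Devroye et al. (2016) show that one estimator cannot be sub-Gaussian at widely separated confidence levels when the variance is unknown. Van Parys and Zwart (2025) characterize optimal conservative estimators at subexponential error levels. Neither involves the allocation of samples.

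**Instance complexity.** Qin (2022) asked whether one fixed-budget algorithm can be optimal on every instance within a rich class of algorithms. For exponential families, Degenne (2023) shows that such a complexity must equal that of the best static allocation, and that it fails to exist in several basic problems. See also Goldberger (2026). Our setting behaves differently in both respects. A complexity exists by Corollary 7, and by Corollary 8 its exponent can exceed that of every static allocation by a factor $K-1$.

**Techniques.** The maximum of divergences in (3) follows the two-armed lower bound of Kaufmann et al. (2016). Inflating a tail to build alternatives, and truncating at a growing level, appear in Kagrecha et al. (2022). Sampling to confirm a provisional conclusion goes back to Chernoff (1959). The linearization (7) is a standard device for self-normalized sums (Shao, 1997), and (16) follows the usual strong converse for Stein's lemma. The new ingredients are the constrained problem, the proportional split, and Lemma 4.

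**Scope.** Constants are exact for the total moment in (2). Under a per-arm bound $u$ with nonnegative rewards they are also exact, since $V_p\le u$ and all our alternatives are absolutely continuous with respect to $\nu$. Under a per-arm bound with signed rewards, $V_p\le2u$, and a factor $2^{1/p}$ remains between the two worst-case constants. The exponents are asymptotic with $K$ fixed, and convergence may be slow. We claim no optimality on light-tailed instances. Corollary 9 does not cover policies that also learn from their exploitation rewards.

## 7 Conclusion

The block count of a median-of-means leader reflects a tradeoff that every selection rule faces. A worst-case guarantee obliges a rule to believe sufficiently frequent large rewards, and a fixed heavy tail occasionally produces them by chance. The exponent of that event is $n\Gamma_p(\beta)$. One duel between a clipped leader and a sample-mean leader attains it on every heavy instance.

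## A Proof of Lemma 1

Let $\bar\nu_i$ be $\nu_i$ conditioned on $[-1/\beta,1/\beta]$. Markov's inequality gives $\mathrm{KL}(\bar\nu_i,\nu_i)=O(\beta)$. Its mean is $O(1)$ and its $p$th absolute moment is $O(\beta^{1-p})$. These components therefore add only $O(1)$ to $\beta^\gamma\|Q\|_p$ below. Arms that are not mentioned have $Q_i=\bar\nu_i$.

**Heavy instances.** Suppose the upper tail of arm $j\ne1$ is eventually at least $e^{-x^\theta}$. The case of the lower tail of arm 1 is symmetric. Put $x=\beta^{-1/2}$. By Markov's inequality, the interval $(x,\,2e^{x^\theta}\mathbb E_{\nu_j}|X|]$ has mass at least $e^{-x^\theta}/2$. It is covered by $O(x^\theta)$ dyadic intervals. Hence some $W=(z,2z]$ with $z\ge x$ has $\nu_j(W)\ge e^{-2x^\theta}$.

Put $\pi=L/x$ and $Q_j=(1-\pi)\bar\nu_j+\pi\nu_j(\cdot\mid W)$. Then

$$\Delta_1(Q)\ge\pi z-O(1),\qquad\beta^\gamma\|Q\|_p\le2\pi z(\beta/\pi)^\gamma+O(1).$$

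Since $\pi z\ge L\to\infty$ and $\beta/\pi\to0$, this is a $\beta$-alternative for small $\beta$. By convexity,

$$\mathrm{KL}(Q_j,\nu_j)\le O(\beta)+2\pi x^\theta=O(L\beta^{(1-\theta)/2}).$$

This proves (a).

**Power laws: upper estimate.** Fix $\eta>0$ and any suboptimal arm $j$ of index $a$. Put

$$\xi=(1+\eta)^{2/\gamma},\qquad x=L/\beta,\qquad\pi_j=\xi\beta M/a,\qquad\pi_1=\xi\beta M/b.$$

Then $\pi_j+\pi_1=\xi\beta$. Let $W_j=(x,(1+\eta)x]$ and $W_1=-W_j$. For $i\in\{1,j\}$, define

$$Q_i=(1-\pi_i)\bar\nu_i+\pi_i\nu_i(\cdot\mid W_i),$$

omitting the second term when the index is infinite. We have

$$\Delta_1(Q)\ge\xi L-O(1),\qquad\beta^\gamma\|Q\|_p\le(1+\eta)\xi^{1/p}L+O(1)=\frac{\xi L}{1+\eta}+O(1).$$

Thus $Q$ is a $\beta$-alternative for small $\beta$.

If $a<\infty$, regular variation gives $\nu_j(W_j)=\beta^{1+a+o(1)}$. The two components of $Q_j$ have disjoint supports, so

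$$\mathrm{KL}(Q_j,\nu_j)\le O(\beta)+\pi_j\log\frac{\pi_j}{\nu_j(W_j)}=(\xi M+o(1))\beta L.$$

The same bound holds for arm 1 if $b<\infty$. All remaining divergences are $O(\beta)$. Letting $\eta\downarrow0$ gives $\Gamma_p(\beta)\le(M+o(1))\beta L$.

**Power laws: lower estimate.** No error term in this part depends on the order. Let $Q$ be a $\beta$-alternative at any order $p\in(1,2]$, with best arm $j$ and $d=\max_i\mathrm{KL}(Q_i,\nu_i)$. We may assume $d\le\beta L^2$. Put

$$y=1/(\beta L^3),\qquad\pi_j=Q_j(X>y),\qquad\pi_1=Q_1(X<-y).$$

The variational formula for relative entropy gives $Q_jg\le d+\nu_j(e^g-1)$ for every $Q_j$-integrable $g$ that is bounded above. First take $g=(x/y)\mathbf 1\{x\le y\}$. Since $e^g-1\le g+\min\{g^2,|g|\}$ for $g\le1$,

$$\int_{x\le y}x\,dQ_j\le yd+\mu_j+\mathbb E_{\nu_j}\min\{X^2/y,|X|\}=\mu_j+o(1).$$

Symmetrically, $\int_{x\ge-y}x\,dQ_1\ge\mu_1-o(1)$. Hölder's inequality for the sum of the two remaining tail measures yields

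$$\beta^\gamma\|Q\|_p<\Delta_1(Q)\le-\Delta_j+o(1)+(\pi_j+\pi_1)^\gamma\|Q\|_p.$$

Hence $\pi_j+\pi_1>\beta$ for small $\beta$.

Fix $0<a'<a$ and $0<b'<b$. For small $\beta$ we have $\nu_j(X>y)\le\beta^{1+a'}$. Taking $g=a'L\,\mathbf 1\{x>y\}$ gives $a'L\pi_j\le d+\beta$. Likewise $b'L\pi_1\le d+\beta$. Therefore

$$\beta L<(d+\beta)(1/a'+1/b').$$

Letting $a'\uparrow a$ and $b'\uparrow b$ gives $d\ge(M-o(1))\beta L$, uniformly in the order. This proves (b). □
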